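# Minimax Bandit Policies for All Time Windows at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against an oblivious adversary, the Poly INF forecaster of Audibert and Bubeck (2010) has regret of order $\sqrt{nK}$ in the bandit game with $K$ arms and $n$ rounds. Its analysis needs no union bound because there is a single comparator, the best arm after round $n$. We ask what happens when the period over which the forecaster is judged is selected after the game, and the comparator is the best arm for that period.

For INF the logarithm returns, even if only the end of the period is free. The regret is at least of order $\sqrt{nK\log K}$ for every shape of the function $\psi$, and $\sqrt{nK}\log K$ for the minimax tuning of Poly INF. This loss can nevertheless be avoided. We construct a forecaster that needs neither $n$ nor $\delta$ and, with probability at least $1-\delta$, has regret $O(\sqrt{nK}\log(e/\delta))$ simultaneously on all time intervals. Earlier analyses give $\sqrt{nK\log n}$ in expectation. The result is minimax optimal and extends to the label efficient bandit game.

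**Keywords:** adversarial bandits, minimax rate, interval regret, time-uniform bounds, chaining, label efficient prediction.

## 1. Introduction

We first describe the games and two strengthened notions of regret. We then review what existing methods give for them and summarize our results.

### 1.1 The Prediction Tasks

There are $K\ge2$ arms and $n\ge K$ rounds. At round $t$, the forecaster picks an arm $I_t$, possibly at random, and earns $g_{I_t,t}$, where $g_t\in[0,1]^K$. In the **bandit** game it observes this reward and nothing else. In the **label efficient (LE) bandit** game it observes this reward only on request, and may make at most $m$ requests, with $K\le m\le n$.

The adversary is oblivious throughout, meaning that the rewards are independent of the forecaster's randomization. By conditioning, we treat them as deterministic. We write
$$G_{i,t}=\sum_{u\le t}g_{i,u},\qquad M_t=\max_iG_{i,t},\qquad \widehat G_t=\sum_{u\le t}g_{I_u,u}.$$

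### 1.2 Prefix Regret and Window Regret

The regret on the window $(s,t]$ is
$$R_{s,t}=\max_{1\le i\le K}\sum_{u=s+1}^t(g_{i,u}-g_{I_u,u}),$$
and $R_t=R_{0,t}$ is the usual regret. We study the *prefix regret* and the *window regret*,
$$R_n^{\rm pre}=\max_{0\le t\le n}R_t,\qquad R_n^{\rm win}=\max_{0\le s\le t\le n}R_{s,t}.$$
They measure the worst record that can be found by inspecting a completed run.

For $R_n$, obliviousness makes the comparator deterministic, so that regret and pseudo-regret have the same expectation. Here the maximizing window depends on the forecaster's draws, and so does the comparator. For an arm fixed in advance, uniformity in the final time follows from a routine maximal inequality. Our difficulty is that the best arm changes with the window.

### 1.3 Known Regret Bounds

| | Lower bound | $\mathbb ER_n^{\rm pre}$, earlier methods | $\mathbb ER_n^{\rm win}$, earlier methods | Both, this work |
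|---|---|---|---|---|
| Bandit | $\sqrt{nK}$ | $\sqrt{nK\log K}$ | $\sqrt{nK\log n}$ | $\sqrt{nK}$ |
| LE bandit | $n\sqrt{K/m}$ | $n\sqrt{K\log(K)/m}$ | $n\sqrt{K\log(m)/m}$ | $n\sqrt{K/m}$ |

*Table 1: Rates against oblivious adversaries.*

The lower bounds already hold for $R_n$ (Audibert and Bubeck, 2010, Theorem 30). We know of no work on the exact rates of $R_n^{\rm pre}$ or $R_n^{\rm win}$. The earlier upper bounds in Table 1 can be read from the high probability analyses of exponential weights (Auer et al., 2002) and of tracking policies (Auer, 2002; Audibert and Bubeck, 2010; Neu, 2015), with subsampling for the second line.

Interval regret was studied under full information by Hazan and Seshadhri (2009). Under bandit feedback, the bound of Luo et al. (2018) has a logarithmic factor even for one fixed window. Daniely et al. (2015) proved that no bandit policy has regret $\sqrt{t-s}\,\mathrm{polylog}(n)$ on every window $(s,t]$. This rules out simply adding up local bounds over dyadic windows.

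Two other results limit what can be hoped for. Non-oblivious adversaries can force $R_n$ to be of order $\sqrt{nK\log K}$ with constant probability (Bacchiocchi et al., 2026). Also, for a policy that does not depend on $\delta$, the factor $\log(1/\delta)$ cannot be replaced by a smaller power of it (Gerchinovitz and Lattimore, 2016).

### 1.4 Contributions of This Work

Our main result, Theorem 4, removes the logarithms from Table 1. Each of the two comes from a different obstacle.

The first obstacle is that some arm is usually badly underestimated, as suggested in Remark 14 of Audibert and Bubeck (2010). An oblivious adversary does not know which arm this is, but it can make every arm the leader in turn. Theorem 8 shows that this defeats INF. Our remedy, Layered INF, gives each arm copies that react on shorter and shorter time scales, and we analyze it by chaining.

The second obstacle is the number of windows. Suppose that one arm always pays $1/2$, while another pays $0$ except during $n^{1/4}$ bursts of length $h$, when it pays $1$. Informally, a policy that tries the second arm at a fixed rate $p$ loses $np/2$ if the bursts are absent. It misses an entire burst unless $ph$ is of order $\log n$. This suggests the rate $\sqrt{n\log n}$. We avoid it by using the profit from a detected burst to pay for more exploration afterwards.

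Several ingredients have precedents.

- Copies of an expert with different learning rates and compensating penalties are used by Chen et al. (2021).
- Our potential argument uses the mirror descent view of INF (Audibert et al., 2011).
- Random re-examination of bad arms, followed by restarts, appears in Auer et al. (2019) and Suk and Kpotufe (2022).
- Qian and Wei (2026) and Zhang (2026) pay for exploration with negative regret. Zhang also separates test rounds from the rounds of a main learner, and restarts when an estimated profit crosses a threshold. That work is the closest to Section 3. It bounds the expected switching regret, up to a factor $\log^4n$.

### 1.5 Outline

Section 2 presents Layered INF and bounds its prefix regret. Section 3 uses it as a subroutine to control all windows, in both games. Section 4 gives the lower bound for INF. Appendix A collects deviation inequalities, and Appendix B contains the longer proofs.

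## 2. The Layered INF Forecaster

Fix $0<\varepsilon\le1/8$. Let $B=K/\varepsilon$ and $\gamma=5\varepsilon$, and let $L$ be the largest integer with $64^L\varepsilon\le1$. For $1\le k\le L$, put $a_k=2^{-k}$ and $\lambda_k=2\varepsilon a_k^{-5}$. Since $\varepsilon\le a_k^6$, we have $\varepsilon\le\lambda_k\le1$. For $D>0$, define
$$\psi_0(D)=\frac{B^2}{KD^2},\qquad \psi_k(D)=\frac{a_k^6}{K}\Big(\frac{a_k^2B^2}{D^2}-1\Big)_+\quad(1\le k\le L).$$

Each arm $i$ has a copy $(i,k)$ in each layer $k=0,\dots,L$. The state of this copy is its lag $D_{i,k}$ behind the normalization constant. Layer $0$ is essentially Poly INF with the logarithmic estimate of Audibert and Bubeck (2010). In layer $k\ge1$, the lag is capped at $a_kB$, so that old estimation errors are forgotten.

> Start from $D_{i,0}=B/\sqrt{1-\gamma}$, and $D_{i,k}=a_kB$ for $k\ge1$. At each round $t$:
>
> 1. Draw $I_t$ from $p_{i,t}=\gamma/K+\sum_k\psi_k(D_{i,k})$. For $k\ge1$, call $(i,k)$ *awake* if $D_{i,0}\le2^kB$.
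> 2. For $i=I_t$, set $v_{i,0}=-(1-\varepsilon)B\log\big(1-\frac{g_{i,t}}{Bp_{i,t}}\big)$, and set $v_{i,k}=(1-\lambda_k)g_{i,t}/p_{i,t}$ for each awake copy. All other $v_{i,k}$ are zero.
> 3. Find $c_t\ge0$ such that $\sum_{i,k}\psi_k(D_{i,k}-v_{i,k}+c_t)=1-\gamma$.
> 4. Replace $D_{i,k}$ by $D_{i,k}-v_{i,k}+c_t$. For $k\ge1$, then replace it by $\min(D_{i,k},a_kB)$.

*Figure 1: Layered INF with parameter $\varepsilon$.*

**Lemma 1** *The policy is well defined, and $C_t=\sum_{u\le t}c_u$ satisfies $\widehat G_t\ge(1-\gamma)C_t-B$ for all $t$.*

**Proof** Consider the drawn arm and omit the indices $i$ and $t$. Write $Q_k=K\psi_k(D_k)$, $P=Kp=\gamma+\sum_kQ_k$ and $r_k=v_k/D_k$.

In layer $0$, the inequality $-\log(1-z)\le z/(1-z)$ gives $v_0\le(1-\varepsilon)Kg/(P-\varepsilon)$, hence $r_0\le\varepsilon\sqrt{Q_0}/(P-\varepsilon)$. Using $2\sqrt{Q_0}\le1+P$, we get
$$(1-2r_0)(P-\varepsilon)\ge(1-\varepsilon)P-2\varepsilon\ge(1-\varepsilon)(P-3\varepsilon)>0.$$
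Thus $r_0<1/2$. Since $Q_0\le P-3\varepsilon$,
$$\psi_0(D_0-v_0)v_0=\frac{Q_0v_0}{K(1-r_0)^2}\le\frac{Q_0g}{P-3\varepsilon}\le\frac{(Q_0+3\varepsilon)g}{P}.$$

For an awake copy, we have $Q_0\ge a_k^2$, so $P\ge Q_k+a_k^2$. Therefore
$$r_k\le\frac KP\cdot\frac{\sqrt{Q_k+a_k^6}}{a_k^4B}\le\frac{\varepsilon}{a_k^4\sqrt P}\le\frac{\lambda_k}2.$$
It follows that $(1-r_k)^2\ge1-\lambda_k$ and
$$\psi_k(D_k-v_k)v_k=\Big(\frac{Q_k+a_k^6}{(1-r_k)^2}-a_k^6\Big)\frac{(1-\lambda_k)g}{P}\le\frac{(Q_k+2\varepsilon a_k)g}{P}.$$
Summing over the layers gives
$$\sum_k\psi_k(D_k-v_k)v_k\le g.\tag{1}$$

All the numbers $D_{i,k}-v_{i,k}$ are positive. The sum in step 3 is continuous and decreasing in $c_t$, is at least $1-\gamma$ at zero, and vanishes at infinity. So $c_t$ exists and the lags stay positive.

Finally, let $\Phi=\sum_{i,k}\int_{D_{i,k}}^\infty\psi_k$. It is nonnegative, starts below $B$, and is unaffected by the cap in step 4. By convexity and (1), its increment at round $t$ is at most
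$$\sum_{i,k}\psi_k(D_{i,k}-v_{i,k}+c_t)(v_{i,k}-c_t)\le g_{I_t,t}-(1-\gamma)c_t.$$
Summing over the rounds proves the lemma. ■

**Theorem 2 (Layered INF in the bandit game)** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, Layered INF satisfies, simultaneously for all $t\ge0$,*
$$R_t\le8\varepsilon M_t+\frac K\varepsilon\big(33+2\log\delta^{-1}\big).$$

The proof is in Section B.1. It uses the polynomial tail of $\psi_0$. A given arm is underestimated by $2^kB$ with probability at most $\exp(-2^k)$, while an arm with that lag is still drawn with probability at least $4^{-k}/K$. This is enough for layer $k$ to follow the arm over short periods.

**Corollary 3** *With $\varepsilon=\min(1/8,2\sqrt{K/n})$, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_n^{\rm pre}\le\sqrt{nK}\,(33+\log\delta^{-1}).$$
*In particular, $\mathbb ER_n^{\rm pre}\le34\sqrt{nK}$.*

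**Proof** The bound is trivial if $2\sqrt{K/n}>1/8$. Otherwise, use $M_t\le n$ in Theorem 2. Integration gives the expectation. ■

The same proof allows any known upper bound on $M_n$ to replace $n$ in the tuning and in the bounds.

## 3. Competing on All Windows

This section turns the prefix guarantee of Corollary 3 into a window guarantee. No other property of Layered INF is used.

### 3.1 Bandit Game

The policy proceeds in stages. In each stage, an *incumbent* forecaster proposes arms. Every arm has an account that estimates its advantage over the incumbent, in the manner of Page (1954). The arm is examined only while its account is nonnegative, and negative accounts are reset at random times. A *selector* forecaster chooses among the $K$ rules "play $i$ if its account is nonnegative, and otherwise follow the incumbent". The stage ends early if the estimated profit over the incumbent becomes large.

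> **Stage of planned length $\ell$.** Start two independent copies of the policy of Corollary 3 with horizon $\ell$, the incumbent and the selector. Set $w_1=\dots=w_K=0$ and $\widehat\Pi=0$. At each round $t=1,\dots,\ell$ of the stage:
>
> 1. With probability $\sqrt{K/\ell}$, perform a *reset*: replace every $w_i$ by $\max(w_i,0)$.
> 2. The incumbent draws $J_t$ and the selector draws $J'_t$. Let $\phi_t(i)=i$ if $w_i\ge0$, and $\phi_t(i)=J_t$ otherwise.
> 3. Draw $Z_t\in\{1,2,3\}$ and $U_t\in\{1,\dots,K\}$ uniformly and independently. Play $J_t$, $\phi_t(U_t)$ or $\phi_t(J'_t)$ according as $Z_t=1$, $2$ or $3$. Let $g$ be the reward.
> 4. Report $g\mathbf 1_{Z_t=1}$ to the incumbent and $g\mathbf 1_{Z_t=3}$ to the selector. Add $g(K\mathbf 1_{Z_t=2,U_t=i}-\mathbf 1_{Z_t=1})$ to each nonnegative $w_i$.
> 5. Add $g(1-3\cdot\mathbf 1_{Z_t=1})$ to $\widehat\Pi$. If $\widehat\Pi\ge500\sqrt{\ell K}$, raise an *alarm* and end the stage.
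>
> **Schedule.** Begin with $\ell=K$. After a stage without alarm, multiply $\ell$ by $4$. After an alarm, return to $\ell=K$.

*Figure 2: The policy for all windows.*

**Theorem 4 (Window regret in the bandit game)** *There is a numerical constant $c$ such that, for all $n\ge K$ and $\delta\in(0,1)$, the policy of Figure 2 satisfies, with probability at least $1-\delta$,*
$$R_n^{\rm win}\le c\sqrt{nK}\log(e/\delta).$$
*In particular, $\mathbb ER_n^{\rm win}\le2c\sqrt{nK}$.*

We write $X\preceq b$ if $\mathbb P(X>cb(1+x))\le e^{-x}$ for all $x\ge0$, where $c$ is a numerical constant. This relation is preserved under sums of a bounded number of terms. The theorem rests on the following lemma.

**Lemma 5 (One stage)** *Consider a stage of planned length $\ell$, and condition on the past. Let $\Gamma$ be the largest regret on a window contained in the stage. Then $\Gamma\preceq\sqrt{\ell K}$. Moreover, the regret on the whole stage is at most*
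$$X-500\sqrt{\ell K}\,\mathbf 1_{\rm alarm},$$
*where $X\ge0$, $X\preceq\sqrt{\ell K}$ and $\mathbb EX\le250\sqrt{\ell K}$.*

The first assertion needs no union bound over windows. Only the first large advantage over the incumbent has to be detected, since detection ends the stage. The second assertion lets an alarm pay for the preceding stages. It requires the incumbent to be close to the best arm at the random time of the alarm, which is where Corollary 3 is needed. The proofs are in Sections B.2 and B.3.

**Remark 6** Window regret also controls tracking regret. For $(S+1)K\le n$, restart the policy every $\lceil n/(S+1)\rceil$ rounds. The best sequence of arms with $S$ switches is deterministic, and it splits into at most $2S+2$ constant pieces, each inside one block. The expected regret against it is therefore $O(\sqrt{nK(S+1)})$.

### 3.2 Label Efficient Bandit Game

We use random requests, as in Cesa-Bianchi et al. (2005). At each round, play the arm currently recommended by the policy of Figure 2. With probability $\rho=m/(2n)$, and if the budget allows, request the reward, pass it to that policy and obtain a new recommendation.

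**Theorem 7 (Window regret in the LE bandit game)** *This policy satisfies $R_n^{\rm win}\preceq n\sqrt{K/m}$.*

**Proof** Ignore the budget at first, and let $\zeta_t$ indicate a request at round $t$. Given $(\zeta_t)$, the inner policy faces deterministic rewards, which we pad with zeros if necessary. By Theorem 4, its window regret $R'$ over $m$ rounds satisfies $R'\preceq\sqrt{mK}$. Lemma 9 with $b=\sqrt m$ and a union bound give
$$\Delta=\max_{i,t}\Big|\sum_{u\le t}(\zeta_u-\rho)(g_{i,u}-g_{I_u,u})\Big|\preceq\sqrt{mK}.$$
If $\sum_t\zeta_t\le m$, the budget is respected and $\rho R_n^{\rm win}\le R'+2\Delta$. By Chernoff's bound, the opposite event has probability at most $e^{-m/6}$. Hence, for some numerical $c\ge3$,
$$\mathbb P\big(R_n^{\rm win}>cn\sqrt{K/m}\,(1+x)\big)\le e^{-x}+e^{-m/6}.$$
This is at most $2e^{-x}$ for $x\le m/6$. For larger $x$ the event is empty, since $R_n^{\rm win}\le n$. ■

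## 4. The Prefix Regret of INF

We now show that a sharper analysis of INF could not have given Corollary 3. Let $\psi:(-\infty,0)\to(0,\infty)$ be continuously differentiable, with $\psi'>0$, $\lim_{-\infty}\psi<1/K$ and $\lim_0\psi\ge1$. For horizon $n$, consider INF with
$$p_{i,t+1}=\psi\Big(\frac{V_{i,t}-C_t}{\sqrt n}\Big)+\frac{\gamma_n}K,\qquad V_{i,t}=\sum_{u\le t}v_{i,u},$$
where $C_t$ is the normalization constant and $0\le\gamma_n\to0$. The estimate $v_{i,t}$ may be any of
$$\frac{g_{i,t}\mathbf 1_{I_t=i}}{p_{i,t}},\qquad\frac{g_{i,t}\mathbf 1_{I_t=i}+\beta}{p_{i,t}},\qquad-\frac{\mathbf 1_{I_t=i}}\beta\log\Big(1-\frac{\beta g_{i,t}}{p_{i,t}}\Big).$$
Here $\beta=b/\sqrt{nK}$ with $0<b\le5\sqrt{\log K}$, and $\gamma_n>K\beta$ in the third case. Both $\psi$ and $b$ may depend on $K$, but not on $n$. This family contains the policies of Theorems 10 to 13 of Audibert and Bubeck (2010).

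**Theorem 8 (Lower bound for INF)** *There is a numerical constant $c>0$ such that, for $K\ge3$, every policy in this family satisfies*
$$\liminf_{n\to\infty}\ \sup\frac{\mathbb ER_n^{\rm pre}}{\sqrt{nK}}\ge c\sqrt{\log K},$$
*where the supremum is over deterministic adversaries. If $\psi(x)=\eta_0^2/x^2$ with $1\le\eta_0\le3$, and $b\le1$, the right-hand side can be replaced by $c\log K$.*

The second statement covers both minimax tunings of Poly INF given by those authors. For large $K$, their worst-case prefix regret is thus of larger order than that of exponential weights.

## Appendix A. Deviation Inequalities

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$. The following consequences are standard.

**Lemma 9** *Let $(\xi_t)$ be martingale differences with $|\xi_t|\le b$ and $\sum_t\mathbb E_{t-1}\xi_t^2\le2b^2$ almost surely. Then, for $x\ge0$,*
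$$\mathbb P\Big(\sup_t\Big|\sum_{u\le t}\xi_u\Big|>b(2+x)\Big)\le2e^{-x}.$$

**Proof** Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp\sum_{u\le t}(\pm\xi_u/b-\mathbb E_{u-1}\xi_u^2/b^2)$ are supermartingales. ■

**Lemma 10** *Let $X_a\ge0$ be adapted and $b_a\ge0$ be predictable. Assume that $X_a\preceq b_a$ conditionally on the past, with a common constant, and that $\sum_ab_a^2\le b^2$ almost surely. Then*
$$\sup_A\Big|\sum_{a\le A}(X_a-\mathbb E_{a-1}X_a)\Big|\preceq b.$$

**Proof** Integrating the tail gives $\mathbb E_{a-1}|X_a-\mathbb E_{a-1}X_a|^r\le r!(cb_a)^r$ for $r\ge2$, with $c$ numerical. For $\lambda=\pm1/(2cb)$, expanding the exponential yields
$$\mathbb E_{a-1}e^{\lambda(X_a-\mathbb E_{a-1}X_a)}\le e^{b_a^2/(2b^2)}.$$
Ville's inequality concludes the proof. ■

## Appendix B. Proofs

### B.1 Proof of Theorem 2

We show that $C_t$ never falls far below $M_t$. Let $D_{i,k}(t)$ be the lag after round $t$, and recall that $C_t$ is nondecreasing.

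**First step: Layer zero.** Let $V_{i,t}$ be the sum of the estimates $v_{i,0}$ up to round $t$, and let
$$E_i=\sup_t\big((1-\varepsilon)G_{i,t}-V_{i,t}\big).$$
At round $t$, the conditional mean of $\exp(-v_{i,0}/((1-\varepsilon)B))$ is $1-g_{i,t}/B\le e^{-g_{i,t}/B}$. Ville's inequality therefore gives $\mathbb P(E_i>Bx)\le e^{-x}$.

We have $D_{i,0}(t)=D_{i,0}(0)+C_t-V_{i,t}$ and $D_{i,0}(0)\le2B$. Hence
$$(1-\varepsilon)G_{i,t}-C_t\le E_i+2B-D_{i,0}(t).\tag{2}$$

Consider only levels $y\ge0$ such that $M_t\ge y$ for some $t$. Let $T(y)$ be the first such time, and let $i(y)$ be a best arm at that time. Both are deterministic. Define
$$X(y)=(1-\varepsilon)y-C_{T(y)}.$$
By (2), we have $X(y)\le E_{i(y)}+2B$.

**Second step: One link of the chain.** Let $h_k=64^{-k-1}B/\varepsilon$. Then $h_L<B$, and $h_{k-1}=a_k^6B/\varepsilon\ge B$ for $1\le k\le L$.

Fix $1\le k\le L$ and a level $y$ that is a multiple of $h_k$. Round $y$ down to a multiple $y'$ of $h_{k-1}$. Put $i=i(y)$ and $t=T(y)$. Let $s$ be the first time at which $G_{i,s}\ge y'$, so that $T(y')\le s\le t$. Define
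$$N_k(y)=\max_{s\le r\le t}\Big|\sum_{u=s+1}^r\mathbf 1_{(i,k)\text{ awake at }u}\ g_{i,u}\Big(\frac{\mathbf 1_{I_u=i}}{p_{i,u}}-1\Big)\Big|.$$
When the copy is awake, $p_{i,u}\ge a_k^2/K$. The summands are thus bounded by $K/a_k^2\le a_k^2B$. Since $G_{i,t}-G_{i,s}\le h_{k-1}+1\le2h_{k-1}$, their conditional variances sum to at most $2Kh_{k-1}/a_k^2=2a_k^4B^2$. By Lemma 9,
$$\mathbb P\big(N_k(y)>4^{-k}B(2+x)\big)\le2e^{-x}.\tag{3}$$

Let $\sigma$ be the last round of $(s,t]$ at which $(i,k)$ is not awake, with $\sigma=s$ if there is none. Put $z=G_{i,\sigma}\ge y'$. The lag $D_{i,k}$ stays in $(0,a_kB]$, and the cap can only lower it. Therefore
$$\begin{aligned}C_t-C_\sigma&\ge(1-\lambda_k)(y-z)-2N_k(y)-a_kB\\&\ge(1-\varepsilon)(y-z)-2N_k(y)-3a_kB,\end{aligned}$$
where we used $y-z\le h_{k-1}$, $\lambda_k\ge\varepsilon$ and $\lambda_kh_{k-1}=2a_kB$.

If $\sigma=s$, then $z\le y'+1$, and so $(1-\varepsilon)z-C_\sigma\le X(y')+1$. Otherwise $D_{i,0}(\sigma-1)>2^kB$, and (2) at time $\sigma-1$ gives $(1-\varepsilon)z-C_\sigma\le E_i+2B-2^kB+1$. As $1\le a_kB$, in both cases
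$$X(y)\le\max\big\{X(y'),\ E_{i(y)}+2B-2^kB\big\}+4a_kB+2N_k(y).\tag{4}$$

**Third step: Summing the links.** Let $x=\log\delta^{-1}$ and $\omega_j=x+j+7$. For every $j\ge0$, every $0\le k\le L$, and every level $y\in[jB/\varepsilon,(j+1)B/\varepsilon)$ that is a multiple of $h_k$, require
$$E_{i(y)}\le B(\omega_j+5k)\qquad\text{and, if }k\ge1,\qquad N_k(y)\le4^{-k}B(\omega_j+5k+2).$$
For given $j$ and $k$ there are at most $64^{k+1}$ such levels. By the first step and (3), the probability that some requirement fails is at most
$$\sum_{j,k\ge0}3\cdot64^{k+1}e^{-\omega_j-5k}=\frac{192e^{-7}\,\delta}{(1-e^{-1})(1-64e^{-5})}\le\delta.$$

Assume that they all hold, and fix $t$. Let $j=\lfloor\varepsilon M_t/B\rfloor$, and round $M_t$ down to a multiple $y_k$ of $h_k$. All the $y_k$ lie in the $j$-th interval above, and $y_{k-1}$ is the rounding of $y_k$. We iterate (4), starting from $X(y_0)\le B(\omega_j+2)$ and using $5k-2^k\le7$:
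$$X(y_L)\le B(\omega_j+9)+4B+2B\sum_{k\ge1}4^{-k}(\omega_j+5k+2)\le B\Big(\frac53\omega_j+19\Big).$$
Since $T(y_L)\le t$, $M_t-y_L\le B$ and $jB\le\varepsilon M_t$, it follows that
$$(1-\varepsilon)M_t-C_t\le X(y_L)+B\le2\varepsilon M_t+B(2x+32).$$
Lemma 1 now gives $\widehat G_t\ge(1-8\varepsilon)M_t-B(2x+33)$. ■

### B.2 Proof of Lemma 5

In this section $B=\sqrt{\ell K}$, and time is counted from the start of the stage. For the analysis, we let the stage run for all $\ell$ rounds. Its actual end is denoted by $\tau$.

Let $\alpha_{i,t}$ indicate that $w_i\ge0$ at step 2 of round $t$. Let $w_{i,t}$ and $\widehat\Pi_t$ be the values after round $t$. Put $z_t^{(j)}=\mathbf 1_{Z_t=j}$, $f_t=g_{J_t,t}$, $d_{i,t}=g_{i,t}-f_t$ and
$$\xi_{i,t}=Kz_t^{(2)}\mathbf 1_{U_t=i}\,g_{i,t}-z_t^{(1)}f_t,\qquad\bar\xi_{i,t}=z_t^{(2)}g_{i,t}-z_t^{(1)}f_t.$$
Step 4 adds $\alpha_{i,t}\xi_{i,t}$ to $w_i$. The profit over the incumbent is
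$$\Pi_t=\sum_{u\le t}(g_{I_u,u}-f_u)=\Pi_t^{(2)}+\Pi_t^{(3)},$$
where $\Pi^{(j)}$ collects the rounds with $Z_u=j$. For every window,
$$R_{s,t}=\max_i\sum_{u=s+1}^td_{i,u}+\Pi_s-\Pi_t.\tag{5}$$

**First step: The error terms.** The incumbent faces the rewards $z_t^{(1)}g_{i,t}$, and the selector faces $z_t^{(3)}(f_t+\alpha_{i,t}d_{i,t})$. Neither $J_t$ nor the accounts depend on the selector's draws, so each of the two forecasters faces an oblivious adversary. By Corollary 3, their prefix regrets $R'$ and $R''$ are $\preceq B$ and have mean at most $34B$.

The number $N$ of resets is binomial with mean $B$, so $N\preceq B$.

The following are martingale differences bounded by $2$:
$$(z_t^{(1)}-\tfrac13)d_{i,t},\qquad(z_t^{(3)}-\tfrac13)\alpha_{i,t}d_{i,t},\qquad\bar\xi_{i,t}-\tfrac13d_{i,t},\qquad\alpha_{i,t}(\bar\xi_{i,t}-\tfrac13d_{i,t}).$$
So are the increments of $\widehat\Pi_t-\Pi_t$ and of $\Pi_t^{(2)}-\frac1K\sum_i\sum_{u\le t}\alpha_{i,u}\xi_{i,u}$, which are respectively
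$$(1-3z_t^{(1)})f_t\qquad\text{and}\qquad f_t\Big(z_t^{(1)}\frac1K\sum_i\alpha_{i,t}-z_t^{(2)}\alpha_{U_t,t}\Big).$$
Let $\Delta$ be the largest absolute value reached by these $4K+2$ martingales. Lemma 9 with $b=2\sqrt\ell$ and a union bound give $\Delta\preceq B$ and
$$\mathbb E\Delta\le2\sqrt\ell\,\big(3+\log(8K+4)\big)\le9B.$$

The remaining errors are too large for a union bound over the arms, so we keep them separate:
$$\Delta_i=\max_t\Big|\sum_{u\le t}(\xi_{i,u}-\bar\xi_{i,u})\Big|+\max_t\Big|\sum_{u\le t}\alpha_{i,u}(\xi_{i,u}-\bar\xi_{i,u})\Big|.$$
Let $\mathcal G$ be the $\sigma$-field generated by $(Z_t,J_t)_{t\le\ell}$. The variables $U_t$ and the resets are independent of $\mathcal G$. Given $\mathcal G$, both sums above are therefore martingales, with increments bounded by $K\le B$ and total conditional variance at most $K\ell=B^2$. By Lemma 9, $\Delta_i\preceq B$ conditionally on $\mathcal G$, and $\mathbb E\Delta_i\le8B$.

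**Second step: The profit dominates every account.** We always have $w_{i,t}\ge-1$, and a reset adds at most $1$. Hence
$$\sum_{u\le t}\alpha_{i,u}\xi_{i,u}\ge w_{i,t}-N.$$
Averaging over $i$ gives $\Pi_t^{(2)}\ge-1-N-\Delta$. For every $i$, the selector's guarantee gives
$$\Pi_t^{(3)}\ge\sum_{u\le t}z_u^{(3)}\alpha_{i,u}d_{i,u}-R''\ge w_{i,t}-N-2\Delta-\Delta_i-R''.$$
Set $Y=1+2N+3\Delta+R''$, so that $Y\preceq B$. We have shown that, for all $i$ and $t$,
$$\Pi_t\ge w_{i,t}-\Delta_i-Y.\tag{6}$$
In particular, $\Pi_t\ge-1-\Delta_1-Y$.

The incumbent's guarantee gives $\sum_{u\le t}d_{i,u}\le3R'+3\Delta$ for all $i$ and $t$. In case of an alarm, $\Pi_\tau\ge500B-\Delta$. By (5), the second assertion of the lemma therefore holds with
$$X=3R'+3\Delta+1+\Delta_1+Y,$$
whose mean is at most $201B$.

**Third step: The first large advantage is detected.** Let
$$\Lambda=\max_i\max_{s\le t\le\tau}\sum_{u=s+1}^td_{i,u}.$$
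For $s\le\tau$ we have $\Pi_s\le500B+1+\Delta$. By (5) and (6), $\Gamma\le\Lambda+500B+1+X$. It remains to prove that $\Lambda\preceq B$.

Fix $h>0$. Among the triples $(i,s,t)$ with $s<t\le\ell$ and $\sum_{u=s+1}^td_{i,u}>h$, choose one with the smallest $t$, breaking ties by a fixed rule. This choice is $\mathcal G$-measurable, so $\Delta_i\preceq B$ also holds for this random arm. If no triple exists, then $\Lambda\le h$, and we set the variables attached to the triple to zero.

Put $S_u=\sum_{r=s+1}^u\xi_{i,r}$ for $s\le u\le t$. Then $S_t\ge h/3-2\Delta-2\Delta_i$. Let $W=S_t-w_{i,t}$ be the part of this advantage that the account misses. We claim that, for $x\ge0$,
$$\mathbb P(W>1+xB)\le e^{-x}.\tag{7}$$

Condition on $\mathcal G$ and on all the $U_u$. The path $(S_u)$ is then fixed, while the resets are still independent, each with probability $K/B$. If $S_t\le xB$, then $W\le1+xB$. Otherwise, for $j=0,\dots,\lfloor xB/K\rfloor$, let $u_j$ be the last $u\in[s,t]$ with $S_u\le jK$. These times are smaller than $t$. They are distinct because $\xi_{i,u}\le K$.

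Suppose that a reset occurs at round $u_j+1$. By induction on $u$, we then have $w_{i,u}\ge S_u-S_{u_j}>0$ for $u_j<u\le t$. Hence $W\le S_{u_j}\le xB$. The probability that none of these rounds has a reset is at most $(1-K/B)^{\lfloor xB/K\rfloor+1}\le e^{-x}$. This proves (7).

If $\Lambda>h+1$, then the triple exists and $t<\tau$, because $d_{i,u}\le1$. So no alarm is raised at time $t$, and (6) gives
$$500B>\widehat\Pi_t\ge\Pi_t-\Delta\ge\frac h3-(3\Delta+3\Delta_i+W+Y).$$
The term in parentheses is $\preceq B$, with a constant that does not depend on $h$. Thus $\Lambda\preceq B$. ■

### B.3 Proof of Theorem 4

Set the rewards after round $n$ to zero. Index by $a$ the stages that begin by round $n$. Let $\ell_a$ be their planned lengths, let $B_a=\sqrt{\ell_aK}$, and let $X_a$ and $\Gamma_a$ be given by Lemma 5. For later indices, set these quantities to zero. Each stage, including its continuation in Section B.2, uses fresh randomness, and $B_a$ is determined by the earlier stages.

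A stage with $\ell_a=K$ cannot raise an alarm, so the planned lengths of such stages sum to at most $n+K$. Any other stage follows a stage that lasted exactly $\ell_a/4$ rounds. Hence
$$\sum_aB_a^2\le6nK,\qquad B_a\le2\sqrt{nK}.$$
Let $\Sigma_X$ and $\Sigma_\Gamma$ be the largest absolute partial sums of $X_a-\mathbb E_{a-1}X_a$ and of $\Gamma_a-\mathbb E_{a-1}\Gamma_a$. By Lemma 10, both are $\preceq\sqrt{nK}$. It follows that
$$\max_a\Gamma_a\le\max_a\mathbb E_{a-1}\Gamma_a+2\Sigma_\Gamma\preceq\sqrt{nK}.$$

Take any set of consecutive stages, and cut it after each alarm. Within each piece, $B_a$ doubles from one stage to the next. Therefore, summing over this set,
$$\sum_aB_a\le2\sum_aB_a\mathbf 1_{\text{alarm in }a}+4\sqrt{nK}.$$
By Lemma 5, the regrets of these stages sum to at most
$$\sum_a(X_a-250B_a)+1000\sqrt{nK}\le2\Sigma_X+1000\sqrt{nK}.$$

Every window consists of consecutive complete stages and at most two parts of stages. Since regret is subadditive over adjacent windows,
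$$R_n^{\rm win}\le2\max_a\Gamma_a+2\Sigma_X+1000\sqrt{nK}\preceq\sqrt{nK}.\qquad\blacksquare$$

### B.4 Proof of Theorem 8

Asymptotic notation refers to $n\to\infty$, with $K$, $\psi$ and $b$ fixed. Take $A=40\sqrt{\log K}$ for the first statement and $A=400$ for the second. Put
$$\kappa=\frac A{\sqrt{nK}}\ge8\beta,\qquad H=\frac{\log(K/2)}\kappa,\qquad h=\lfloor H/2\rfloor.$$
It suffices to show that $\mathbb ER_n^{\rm pre}\ge H/10$ for large $n$.

**First step: The adversary.** A *spike* on arm $j$ consists of $h$ rounds in which only $j$ pays, followed by $h$ rounds in which only the other arms pay. All nonzero rewards equal $1$. A *sweep* is a succession of spikes on the arms $1,\dots,K$. We start a sweep after each of the rounds $\lceil kn/(2r)\rceil$, $k=1,\dots,r$, where $r$ is chosen below and does not depend on $n$. In all other rounds, called *plain*, every arm pays $1$.

Let $X_{j,t}=G_{j,t}-V_{j,t}$. Let $\tau$ and $\tau'$ be the first times at which $\max_jX_{j,t}-\min_jX_{j,t}$ reaches $H$ and $2H$ respectively.

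For $t\le\tau'$, the coordinates of $V_{t-1}$ differ by at most $3H=O(\sqrt n)$. So, for large $n$, all the $p_{j,t}$ exceed a positive constant that does not depend on $n$ or $r$. For each of the three estimates, we can then write
$$v_{j,t}=\frac{g_{j,t}\mathbf 1_{I_t=j}}{p_{j,t}}+e_{j,t},\qquad0\le e_{j,t}=O(n^{-1/2}),\qquad\mathbb E_{t-1}e_{j,t}\le\frac\beta{p_{j,t}}.$$
Up to time $\tau'$, the increments of $X$ are thus bounded and have conditional mean $O(n^{-1/2})$, with constants independent of $r$.

**Second step: The estimates spread out.** We show that $\mathbb P(\tau\le n/2)\ge3/4$ for large $n$. With a bar denoting the average over arms, let
$$Y_t=\log\Big(\frac1K\sum_je^{\kappa(X_{j,t}-\bar X_t)}\Big).$$
For large $n$, we have $0\le Y_t\le\log K$ up to time $\tau$.

Consider a plain round $t\le\tau$. Let $q$ be the probability vector proportional to $(e^{\kappa X_{j,t-1}})_j$, and let $\Sigma=\sum_jq_j/p_{j,t}$. We have $q_j\le e^{\kappa H}/K=1/2$. All the $G_{j,t-1}$ are equal, so $q_j$ and $1/p_{j,t}$ are ordered in the same way. Chebyshev's sum inequality gives
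$$\Sigma\ge\frac1K\sum_j\frac1{p_{j,t}}\ge K.$$
Taylor's formula gives, up to errors $O(n^{-3/2})$,
$$\mathbb E_{t-1}(Y_t-Y_{t-1})\ge\frac{\kappa^2}2\sum_j\frac{q_j(1-q_j)}{p_{j,t}}-\kappa\beta\Sigma\ge\frac{\kappa^2\Sigma}8,\tag{8}$$
$$\mathbb E_{t-1}(Y_t-Y_{t-1})^2=\kappa^2\sum_j\frac{(q_j-1/K)^2}{p_{j,t}}\le\kappa^2\Sigma.\tag{9}$$
In each of the $O(\sqrt n)$ other rounds up to $\tau$, both conditional moments are $O(1/n)$. Optional stopping in (8) yields
$$\mathbb E\min(\tau,n)\le\big(8A^{-2}\log K+o(1)\big)n.$$
When $A=40\sqrt{\log K}$, the claim follows from Markov's inequality.

For the second statement, put $\eta=\eta_0\sqrt n$ and $D_j=C_{t-1}-V_{j,t-1}$. Then $1/p_{j,t}=(1-o(1))D_j^2/\eta^2$. Since $\sum_j\eta^2/D_j^2\le1$, Jensen's inequality gives $\bar D\ge\eta\sqrt K$. In a plain round,
$$\kappa\sum_jq_j(D_j-\bar D)=Y_{t-1}+\sum_jq_j\log(Kq_j)\ge Y_{t-1}.$$
With $a=A\eta_0\ge16$, a second use of Jensen's inequality gives
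$$\kappa^2\Sigma\ge(1-o(1))\frac{(a+Y_{t-1})^2}{\eta^2}.$$
By (8) and (9), in plain rounds up to $\tau$ the process $-1/(a+Y_t)$ therefore has drift at least
$$\frac{\kappa^2\Sigma}{(a+Y_{t-1})^2}\Big(\frac18-\frac1a\Big)-O(n^{-3/2})\ge\frac{1-o(1)}{16\eta^2}.$$
This process takes its values in $[-1/a,0]$. Hence $\mathbb E\min(\tau,n)\le(16\eta_0/A+o(1))n\le(0.12+o(1))n$, and the claim follows again.

**Third step: A complete spike leaves the regret almost unchanged.** Let $C(x)$ solve $\sum_j\psi(x_j-C(x))=1$, and let $\Psi$ be a primitive of $\psi$. The function
$$F(x)=C(x)+\sum_j\Psi(x_j-C(x))$$
has partial derivatives $\psi(x_j-C(x))$. These sum to one and are unchanged when a constant is added to all coordinates. Up to time $\tau'$, we have $p_t=\nabla F(V_{t-1}/\sqrt n)+o(1)$ uniformly.

There are $rK$ spikes, each of length $O(\sqrt n)$. By Doob's inequality, within every spike and up to time $\tau'$, both $X_t$ and $\sum_{u\le t}(g_{I_u,u}-p_u\cdot g_u)$ vary by $o_{\mathbb P}(\sqrt n)$.

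Consider a spike completed before $\tau'$. Up to $o_{\mathbb P}(\sqrt n)$, the forecaster's reward during it is a Riemann sum for $\sqrt n$ times the integral of $\nabla F$ along a path from some $x$ to $x+(h/\sqrt n)(1,\dots,1)$. This reward is therefore $h+o_{\mathbb P}(\sqrt n)$, while every arm earns exactly $h$. Plain rounds add no regret. So the regret at the start of every spike before $\tau'$ is $o_{\mathbb P}(\sqrt n)$.

**Fourth step: Conclusion.** If $\tau\le n/2$ and $n$ is large, a whole sweep takes place in the $n/r$ rounds after $\tau$. By Doob's inequality, the largest change of a coordinate of $X$ over these rounds, stopped at $\tau'$, has conditional mean $O(\sqrt{n/r})$. Choose $r$ so large that this change is at most $H/8$ with conditional probability at least $3/4$. On that event, $\tau'$ is not reached during these rounds.

Let $j$ and $i$ be the arms with the largest and the smallest coordinate of $X_\tau$. During the first half of the spike on $j$ in that sweep,
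$$V_{i,t}-V_{j,t}\ge\frac{3H}4-h>0.$$
So arm $j$ is drawn with probability at most $1/2$ in each of these rounds, and the regret at the midpoint of the spike is at least $h/2-o_{\mathbb P}(\sqrt n)$. We obtain $\mathbb P(R_n^{\rm pre}\ge H/5)\ge9/16-o(1)$. Since $R_n^{\rm pre}\ge0$, this completes the proof. ■
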